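# Honest bounds on the noise variance in bounded regression: hold-out pseudo-residuals are nearly optimal over convex classes

Claude

*Autonomous unpublished manuscript*

We study upper confidence bounds for the average error variance in regression with independent responses in $[-1,1]$. A bound is *honest* if it is valid for every mean vector and all error distributions, with possibly unequal variances. One honest construction learns a predictor and a system of pseudo-residuals on half of the data and evaluates them on the other half. For every design and every convex class of regression functions containing zero, we prove that this construction is within a factor $C\log^{15}n$ of the best honest bound for a random half of the design. For i.i.d. designs, with conditional coverage, this determines the optimal accuracy up to logarithms and a factor three in the sample size. If such a class has $L_2$-entropy at least of order $\epsilon^{-p}$, the accuracy is at best $n^{-2/p}$ up to logarithms. Thus the root-$n$ rate requires $p\le4$, which is the restriction $d\le8$ for twice differentiable functions.

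*Key Words:* variance estimation, honest confidence bound, convex class, pseudo-residuals, Poincaré inequality

## 1. INTRODUCTION

Consider independent observations

$$Y_i=f(X_i)+\varepsilon_i,\qquad \mathbf E\varepsilon_i=0,\qquad |Y_i|\le1,\qquad i=1,\dots,n, \tag{1}$$

at fixed points $X_i$ of an arbitrary space. The error distributions are unknown and may vary with $i$, so binary regression is included. Random designs are treated by conditioning. The target is

$$\sigma^2=n^{-1}\sum_{i=1}^n\mathbf E\varepsilon_i^2,$$

the squared error of the best possible predictor.

Pseudo-residuals, that is, linear combinations of responses which nearly cancel $f$, go back to Rice (1984), Gasser et al. (1986) and Hall et al. (1990). For equal variances and twice differentiable $f$ on a grid in $\mathbb R^d$, Spokoiny (2002) showed that they attain the optimal rate $n^{-1/2}+n^{-4/d}$. Other smoothness classes and random designs are treated by Wang et al. (2008), Shen et al. (2020), Aronow and Lopatto (2026) and Dobriban et al. (2026). Unequal variances are covered by Devroye et al. (2003) and Robins et al. (2008). Kong and Valiant (2018) estimate the error of the best linear predictor from too few observations to learn it. Zhang and Janson (2020) obtain one-sided bounds from an arbitrary fitted predictor, and Barber (2020) studies the limits of distribution-free inference in binary regression.

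The optimal rates in this literature concern particular classes. Results for arbitrary convex classes exist for linear functionals (Donoho and Liu, 1991) and for estimating a Gaussian mean (Neykov, 2022). To our knowledge, none has been published for assumption-free bounds on $\sigma^2$.

There are two familiar ways to certify that $\sigma^2$ is small. One can predict held-out responses well, or one can exhibit small pseudo-residuals. In both cases a wrong assumption on $f$ only makes the answer too large, which is the safe direction when the variance calibrates a test or a penalty. Our main result says that, over a convex class containing zero, *a combination of these two devices is as good as any honest method*, up to logarithms and halving the sample. It also places Spokoiny's critical dimension within an entropy restriction that holds for all such classes.

The main tool is Lemma 4.1. It extracts, from half of the coordinates of any binary vector, information given which the smoothed law of the vector is very close to one satisfying a Poincaré inequality. The pinning lemma (Montanari, 2008; Raghavendra and Tan, 2012) and the decompositions of Eldan (2020) are its closest relatives, and they control covariances. Our proof uses the information bottleneck functional (Tishby et al., 1999), its link with maximal correlation (Anantharam et al., 2013), and a transport estimate in the spirit of Polyanskiy and Wu (2016). A second tool, Lemma 4.2, adapts moment matching (Lepski et al., 1999) to dependent coordinates by iterating the Poincaré inequality, as in Fathi (2018).

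## 2. THE ESTIMATE

Throughout, $n\ge2$ and a level $\alpha\in(0,1/2)$ is fixed. Unless stated otherwise, $c,C,C_1,\dots$ are positive constants depending only on $\alpha$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm of a matrix or tensor, and TV for total variation distance. The letter $G$ denotes a standard Gaussian vector independent of everything else. Procedures may be randomized.

### 2.1. Honest bounds

Put $\theta=(f(X_i))_{i\le n}$. A class $\mathcal F$ and a design enter only through the set $K\subset[-1,1]^n$ of possible vectors $\theta$.

A statistic $\widehat\sigma^2$ is *honest* if $\mathbf P(\widehat\sigma^2<\sigma^2)\le\alpha$ for every product law on $[-1,1]^n$. It has *excess at most $\delta$ on $K$* if $\mathbf P(\widehat\sigma^2>\sigma^2+\delta)\le\alpha$ for every such law with $\theta\in K$. Let $\delta(K)$ be the infimum of the excess over honest statistics.

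For $T\subset\{1,\dots,n\}$ put $K_T=\{\theta_T:\theta\in K\}$. Then $\delta(K_T)$ refers to the same problem for the observations in $T$ alone. We set $\delta(K_\emptyset)=1$.

### 2.2. Hold-out pseudo-residuals

Put each index in the training set $S$ independently with probability $1/2$, and let $T$ be the complement. A *rule* maps $(S,Y_S)$ to a vector $\widehat\theta\in[-1,1]^T$ and a correlation matrix $R$ indexed by $T$, so that $R\succeq0$ and $R_{ii}=1$. Define

$$Q=\frac2n\,(Y_T-\widehat\theta)^\top R\,(Y_T-\widehat\theta). \tag{2}$$

If $R=\sum_kc_kc_k^\top$, this is a sum of squares of the pseudo-residuals $\langle c_k,Y_T-\widehat\theta\rangle$. The unit diagonal gives all error variances the same weight. The choice $R=I$ gives the validation error, and $\widehat\theta=0$ gives a difference-based estimate.

With $u=\theta_T-\widehat\theta$, the *hold-out risk* of $K$ is

$$\rho(K)=\inf_{\text{rules}}\ \sup\ \frac1n\,\mathbf E\big[u^\top Ru+\|R\|_F\big], \tag{3}$$

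where the supremum is over laws (1) with $\theta\in K$. This quantity concerns prediction of the mean only. Since $\|R\|_F\ge|T|^{1/2}\ge|T|/\sqrt n$, we have $\rho(K)\ge1/(2\sqrt n)$.

### 2.3. Binary responses

For $x\in\mathbb R^m$, let $\mathcal B(x)$ be the law of independent signs whose means are the $x_i$ clipped to $[-1,1]$. Replacing $Y_S$ by a draw from $\mathcal B(Y_S)$ produces the law $\mathcal B(\theta_S)$. Hence (3) is unchanged if the responses are restricted to signs.

**LEMMA 2.1.** *Let $m\le n$ and $x\in[-1/2,1/2]^m$. Let $\zeta$ have independent coordinates with $\mathbf Ee^{t\zeta_i}\le e^{vt^2/2}$ for all $t$, where $v=1/(16\log n)$. Then* $\mathrm{TV}(\mathbf E\mathcal B(x+\zeta),\mathcal B(x))\le1/n$.

*Proof.* Both laws are products. Their $i$th means differ by at most $\mathbf E(|\zeta_i|-\frac12)_+\le4ve^{-1/(8v)}\le n^{-2}$. ∎

## 3. PROPERTIES

**THEOREM 3.1.** *There is an absolute constant $C_0$ with the following property. For $x\ge1$ put $\Delta_x=C_0x(\|R\|_F+\sqrt n)/n$. For every rule and every law (1), with probability at least $1-6e^{-x}$,*

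$$-\Delta_x\le Q-\sigma^2\le\frac4n\,u^\top Ru+\Delta_x .$$

*In particular, $\widehat\sigma^2=Q+\Delta_x$ with $x=\log(12/\alpha)$ is honest, and $\delta(K)\le C\rho(K)$ for every $K$.*

*Remark 3.1.* The minimum of $J$ such bounds is honest once $x$ is increased by $\log J$. One statistic therefore adapts to $J$ classes at the cost of a factor $1+\log J$.

### 3.1. Rate optimality

The converse is our main result.

**THEOREM 3.2.** *For every convex set $K\subset[-1,1]^n$ containing $0$,*

$$c\,\delta(K)\ \le\ \rho(K)\ \le\ C\,(\log n)^{15}\ \mathbf E\,\delta(K_T),$$

*where $T$ is the random half of Section 2.2.*

*Remark 3.2.* One cannot replace $K_T$ by $K$. If the only constraints are $\theta_{2j-1}=\theta_{2j}$, differences within pairs give $\delta(K)\le Cn^{-1/2}$, whereas splitting separates half of the pairs and $\rho(K)\ge c$. We have not optimized the exponent 15, and we make no claim about the cost of computing an optimal rule.

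### 3.2. The rate under a random design

Let the $X_i$ be i.i.d. with an arbitrary law $P_X$. Let $\delta_n$ and $\rho_n$ be the expectations of $\delta(K)$ and $\rho(K)$, assumed measurable. Thus both coverage and the worst case over $\mathcal F$ are conditional on the design.

**THEOREM 3.3.** *Let $\mathcal F$ be a convex class of measurable functions with values in $[-1,1]$ that contains $0$.*

*(i) We have $c\,\rho_{3n}/(\log n)^{15}\le\delta_n\le C\rho_n$.*

*(ii) If $\mathcal F$ contains $n^{20n}$ functions at mutual $L_2(P_X)$-distance at least $\epsilon$, then $\delta_n\ge c\,\epsilon^2/(\log n)^{16}$.*

If the logarithm of the $\epsilon$-packing number is at least of order $\epsilon^{-p}$, part (ii) gives

$$\delta_n\gtrsim(n\log n)^{-2/p}(\log n)^{-16}. \tag{4}$$

So no such class with $p>4$ admits an honest bound with root-$n$ excess. The next two examples show that (4) is sharp up to logarithms and that both ingredients of (2) are needed.

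*Smooth functions.* Let $\mathcal F$ consist of the functions $[0,1]^d\to[-1,1]$ with Hessian norm at most one, so that $p=d/2$. Let the design density be bounded above and away from zero; constants here also depend on these bounds and on $d$. Partition the domain into cubes of side of order $C(\log n/n)^{1/d}$, with $C$ large. For large $n$, Bernstein's inequality shows that with probability $1-O(1/n)$ every cube contains of order $\log n$ points of $T$, and all leverages of the affine fit in it are below $1/2$.

A subspace whose orthogonal projection has all diagonal entries below $1/2$ lies in the kernel of a correlation matrix (Saunderson et al., 2012). Take these matrices as the blocks of $R$, use $R=I$ on the exceptional event, and put $\widehat\theta=0$. Then

$$\rho_n\lesssim\log n\,(\log n/n)^{4/d}+(\log n/n)^{1/2}.$$

Hence $\delta_n$ is $n^{-1/2}+n^{-4/d}$ up to logarithms. With $R=I$ one cannot beat the prediction rate $n^{-4/(4+d)}$.

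*An $\ell_1$-ball.* Let $K$ be the absolute convex hull of the rows of an $n\times n$ Hadamard matrix. A random vertex has mean $0$ and covariance $I$, so every rule that ignores $Y_S$ has risk at least $1/2$. However, by Maurey's argument, $K$ has an $\epsilon\sqrt n$-net of log-size $H\lesssim\epsilon^{-2}\log n$. Least squares over the net, with $R=I$, has risk $O(\epsilon^2+H/n+n^{-1/2})$ by Bernstein's inequality and a union bound. Thus $\rho(K)\lesssim(\log n/n)^{1/2}$.

### 3.3. Unbounded errors

Replace $|Y_i|\le1$ by the weaker condition $\mathbf Ee^{t\varepsilon_i}\le e^{t^2/2}$, and keep $K\subset[-1,1]^n$. The proof of Theorem 3.1 uses only this condition and allows any $\widehat\theta$. Train the rule on signs drawn from $\mathcal B(Y_S/a)$ with $a=4\sqrt{\log n}$, and multiply $\widehat\theta$ by $a$. Since $\theta/a\in K$, Lemma 2.1 gives excess at most $C\rho(K)\log n$. The model has been enlarged, so the right inequality of Theorem 3.2 persists. That theorem therefore holds with one more logarithm on the left.

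### 3.4. The price of honesty

Honest bounds and point estimates can have different rates.

**THEOREM 3.4.** *For all large even $n$ there is a symmetric convex $K\subset[-1,1]^n$ with $\delta(K)\ge n^{-1/3}/2$, on which $\sigma^2$ can be estimated with root mean squared error at most $Cn^{-1/2}$.*

## 4. PROOFS

### 4.1. Proof of Theorem 3.1

Condition on $(S,\widehat\theta,R)$ and write

$$nQ/2=\varepsilon_T^\top R\varepsilon_T+2u^\top R\varepsilon_T+u^\top Ru.$$

Each of the following bounds fails with probability at most $2e^{-x}$. The Hanson–Wright inequality (Rudelson and Vershynin, 2013) gives

$$\Big|\varepsilon_T^\top R\varepsilon_T-\sum_{i\in T}\mathbf E\varepsilon_i^2\Big|\le Cx\|R\|_F$$

with an absolute $C$. Since $|Ru|^2\le\|R\|_F\,u^\top Ru$, the sub-Gaussian tail bound gives

$$2|u^\top R\varepsilon_T|\le2\sqrt{2x}\,|Ru|\le u^\top Ru+2x\|R\|_F.$$

Finally, Hoeffding's inequality for the split gives $|\sum_{T}\mathbf E\varepsilon_i^2-n\sigma^2/2|\le\sqrt{nx/2}$. This proves the deviation bound. Markov's inequality for the loss in (3), together with $\rho(K)\ge1/(2\sqrt n)$, yields $\delta(K)\le C\rho(K)$. ∎

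### 4.2. Proof of Theorem 3.2

Only the right inequality remains. Compare i.i.d. symmetric responses in $\{-1,0,1\}$ with variances $1/2$ and $1/2+c|T|^{-1/2}$. For small $c$ the joint laws are at distance less than $1-2\alpha$. Since $0\in K$, this shows

$$\delta(K_T)\ge c\,n^{-1/2}. \tag{5}$$

As $\rho(K)\le2$, we may assume that $n$ is large.

Call a random vector $\xi$ *regular* if $\xi+G$ satisfies the Poincaré inequality

$$\operatorname{Var}g(\xi+G)\le2\,\mathbf E|\nabla g(\xi+G)|^2$$

for smooth $g$. Translates and subvectors of a regular vector are regular, and its covariance is at most $I$. Put

$$k=\lceil8\log_2n\rceil,\qquad L=24k^2,\qquad N=\lceil\log n\rceil,\qquad h=1/(100N^8).$$

The next two lemmas are proved in Sections 4.6 and 4.7.

**LEMMA 4.1.** *Let $Y$ be any random vector in $\{\pm1\}^n$, independent of $S$. One can generate from $(S,Y_S)$ a finite-valued variable $Z$ that determines $S$ and has the following property. With probability at least $1-1/n$, the law of $Y$ given $Z$ is within total variation $2n^{-3}$ of the law of some $\widetilde Y\in\{\pm1\}^n$ for which $\widetilde Y/L$ is regular.*

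**LEMMA 4.2.** *For large $n$ there are weights $t_j^\pm\in(0,1/N]$, $j\le N$, with $\sum_j(t_j^+)^2-\sum_j(t_j^-)^2=h$ and the following property. If $\xi_1,\dots,\xi_N$ are i.i.d., centered and regular in $\mathbb R^m$, $m\le n$, with covariance $B$, then*

$$\mathrm{TV}\Big(\sum_jt_j^+\xi_j+G,\ \ \sum_jt_j^-\xi_j+(I+hB)^{1/2}G\Big)\le1/n .$$

For $A\succeq0$ let

$$\psi(A)=\min_R\{\langle R,A\rangle+\|R\|_F\},$$

where the minimum is over correlation matrices.

**PROPOSITION 4.1.** *Let $1\le m\le n$ with $n$ large, and let $K'\subset[-1,1]^m$ be convex and contain $0$. Let $\theta$ be a finite-valued random vector in $K'$ with covariance $A$, and let $Y\sim\mathcal B(\theta)$ given $\theta$. Suppose that $Y$ is within total variation $2n^{-3}$ of some $\widetilde Y\in\{\pm1\}^m$ with $\widetilde Y/L$ regular. Then*

$$\psi(A)\le C(\log n)^{15}\big(m\,\delta(K')+\sqrt n\big).$$

We deduce the theorem. For sign responses the data $(S,Y_S)$ take finitely many values. Randomized rules then form a compact convex set on which the risk is continuous and affine. By the minimax theorem, some finitely supported prior on $K$ has Bayes risk at least $\rho(K)/2$.

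Draw $\theta$ from this prior, draw $Y$ from $\mathcal B(\theta)$, and apply Lemma 4.1. Put $A_Z=\operatorname{Cov}(\theta_T\mid Z)$. The vector $\mathbf E(\theta_T\mid Z)$ and the minimizer in $\psi(A_Z)$ form a rule, so

$$\rho(K)/2\le\mathbf E\psi(A_Z)/n.$$

Since $Z$ is generated from $(S,Y_S)$ and determines $S$, the law of $Y_T$ given $(Z,\theta)$ is $\mathcal B(\theta_T)$. Hence Proposition 4.1 applies conditionally on $Z$, with $K'=K_T$, outside an event of probability $1/n$. On that event use $\psi(A_Z)\le2n$. Taking expectations and using (5) finishes the proof. ∎

### 4.3. Proof of Proposition 4.1

We need a penalized form of the duality of minimum trace factor analysis; see Saunderson et al. (2012) for the classical form.

**LEMMA 4.3.** *Let $0\preceq A\preceq aI$ with $a\ge1$. There are a diagonal $D$ and a symmetric $\Omega$ with*

$$|D_{ii}|\le a,\qquad\|\Omega\|_F\le1,\qquad A+\Omega-D\succeq0,\qquad\operatorname{tr}D\ge\psi(A)/2.$$

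*Proof.* For $R\succeq0$ put $\Lambda=\operatorname{diag}(\min(1,R_{ii}^{-1/2}))$. Then $\Lambda R\Lambda+\operatorname{diag}((1-R_{ii})_+)$ is a correlation matrix. We have $\|\Lambda R\Lambda\|_F\le\|R\|_F$ and

$$\Lambda R\Lambda\preceq2R+2(I-\Lambda)R(I-\Lambda),\qquad \operatorname{tr}\big[(I-\Lambda)R(I-\Lambda)\big]\le\sum_i(R_{ii}-1)_+.$$

Therefore

$$\frac{\psi(A)}2\le\langle R,A\rangle+\|R\|_F+a\sum_i|R_{ii}-1|=\max_{D,\Omega}\{\langle R,A+\Omega-D\rangle+\operatorname{tr}D\},$$

where the maximum is over the compact convex set $|D_{ii}|\le a$, $\|\Omega\|_F\le1$. Take the infimum over $R\succeq0$ and exchange it with the maximum. The inner infimum is $\operatorname{tr}D$ if $A+\Omega-D\succeq0$, and $-\infty$ otherwise. ∎

Put $b=\mathbf E\theta$. Then $\operatorname{Cov}Y=A+\Sigma$, where $\Sigma$ is diagonal with entries in $[0,1]$. The mean $\widetilde b$ and covariance $\widetilde B$ of $\widetilde Y$ satisfy

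$$|\widetilde b-b|+\|\widetilde B-A-\Sigma\|_F\le Cn^{-2}. \tag{6}$$

Regularity gives $\widetilde B\preceq L^2I$, so $A\preceq2L^2I$. Take $D,\Omega$ from Lemma 4.3 with $a=2L^2$. Set

$$\kappa=1-2\alpha,\qquad M=C_1\log n,\qquad\lambda=1/(8LM\sqrt{\log n}),$$

with $C_1$ chosen below. Lemma 2.1 applies to $\lambda\zeta$ whenever $\zeta$ has independent centered sub-Gaussian coordinates with variance proxy at most $4L^2M^2$.

Fix $\delta>\delta(K')$ and an honest $\widehat\sigma^2$ with excess at most $\delta$. Signs with mean $x$ have $\sigma^2=1-|x|^2/m$. For $x\in\mathbb R^m$, let $g_s(x)$ be the probability under $\mathcal B(x)$ that $m(1-\widehat\sigma^2)>s$. Clipping decreases the norm, so

$$g_s(x)\le\alpha\ \text{ if }|x|^2\le s,\qquad g_s(x)\ge1-\alpha\ \text{ if }x\in K',\ |x|^2>s+m\delta. \tag{7}$$

*Step 1: $|\theta|^2$ is concentrated.* The function $H(y)=\mathbf Eg_s(\lambda(y+LMG))$ takes values in $[0,1]$ and is $1/(LM)$-Lipschitz. By Lemma 2.1,

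$$\big|g_s(\lambda\theta)-\mathbf E[H(Y+LG)\mid\theta]\big|\le1/n.$$

Under a Poincaré inequality with constant $w^2$, a 1-Lipschitz function deviates from its mean by more than $t$ with probability at most $Ce^{-ct/w}$ (Gromov and Milman, 1983). Apply this to $\widetilde Y+LG$, for which $w^2=2L^2$. If $C_1$ is large, $H(\widetilde Y+LG)$ is within $\kappa/8$ of its mean $\bar H$ with probability at least $1-n^{-3}$. Hence

$$\mathbf E\big(|H(Y+LG)-\bar H|-\kappa/8\big)_+\le3n^{-3}.$$

By the inequalities of Jensen and Markov, $|g_s(\lambda\theta)-\bar H|<\kappa/2$ with probability at least $1-n^{-2}$.

Now $\lambda\theta\in K'$. By (7), for every $s$, one of the events $\{|\lambda\theta|^2\le s\}$ and $\{|\lambda\theta|^2>s+m\delta\}$ has probability at most $n^{-2}$. Take the smallest $s$ for which the first has probability above $n^{-2}$. Then $|\lambda\theta|^2\in[s,s+m\delta]$ with probability at least $1-2n^{-2}$. Since $|\theta|^2\le n$, the standard deviation satisfies

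$$\operatorname{sd}\big(|\lambda\theta|^2\big)\le m\delta+2\lambda^2. \tag{8}$$

*Step 2: two indistinguishable priors.* Let $(\theta^j,Y^j)$, $j\le N$, be independent copies of $(\theta,Y)$. Let $\Gamma\sim\mathcal N(0,h(A+\Omega-D))$ be independent of them. Define

$$\vartheta^+=\lambda\Big(b+\sum_jt_j^+(\theta^j-b)\Big),\qquad\vartheta^-=\lambda\Big(b+\sum_jt_j^-(\theta^j-b)+\Gamma\Big).$$

By convexity, $\vartheta^+\in\lambda K'\subset K'$. The vector $\vartheta^-$ need not lie in $K'$; this is where honesty is used. Since $\operatorname{Cov}\Gamma\preceq L^2I$, it lies in $[-1/2,1/2]^m$ with probability at least $1-1/n$.

Let $\Gamma'$ be an independent centered Gaussian vector with the diagonal covariance $L^2I+h(D+\Sigma)$, whose entries lie in $[0,2L^2]$. Put

$$W^+=\lambda\Big(b+\sum_jt_j^+(Y^j-b)+LG\Big),\qquad W^-=\lambda\Big(b+\sum_jt_j^-(Y^j-b)+\Gamma+\Gamma'\Big).$$

Given the $\theta^j$ and $\Gamma$, the differences $W^\pm-\vartheta^\pm$ satisfy the assumptions of Lemma 2.1. Thus $|\mathbf Eg_s(W^\pm)-\mathbf Eg_s(\vartheta^\pm)|\le2/n$.

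The covariance of $\Gamma+\Gamma'$ is $L^2I+h(A+\Sigma+\Omega)$. By (6) it is within $2h$ of $L^2I+h\widetilde B$ in Frobenius norm. By Pinsker's inequality, substituting the latter covariance costs at most $Ch$ in total variation. Replacing every $Y^j-b$ by a copy of $\widetilde Y-\widetilde b$ costs $O(n^{-2})$. Lemma 4.2, applied to $(\widetilde Y-\widetilde b)/L$, now gives $\mathrm{TV}(W^+,W^-)\le C(h+1/n)$. So for large $n$,

$$|\mathbf Eg_s(\vartheta^+)-\mathbf Eg_s(\vartheta^-)|\le\kappa/3\quad\text{for all }s. \tag{9}$$

*Step 3: the norms differ.* By the choice of the weights,

$$\gamma:=\mathbf E|\vartheta^+|^2-\mathbf E|\vartheta^-|^2=\lambda^2h\operatorname{tr}(D-\Omega)\ge\lambda^2h\big(\psi(A)/2-\sqrt n\big).$$

Expand $|\vartheta^\pm/\lambda|^2$. Apart from a constant and $\sum_j(t_j^\pm)^2|\theta^j|^2$, it is a combination, with bounded total weight, of the terms

$$\langle b,\theta^j-b\rangle,\quad\langle\theta^i-b,\theta^j-b\rangle\ (i\ne j),\quad\langle b,\Gamma\rangle,\quad\langle\theta^j-b,\Gamma\rangle,\quad|\Gamma|^2.$$

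Each has standard deviation at most $CL^2\sqrt n$, because $|b|^2\le n$ and all covariances are at most $2L^2I$. With (8), both $|\vartheta^\pm|^2$ have standard deviation at most $\varsigma=m\delta+C\lambda^2L^2\sqrt n$.

Suppose that $\gamma>m\delta+4\varsigma/\sqrt\kappa$, and take $s=\mathbf E|\vartheta^-|^2+2\varsigma/\sqrt\kappa$. Chebyshev's inequality and (7) give $\mathbf Eg_s(\vartheta^-)\le\alpha+\kappa/4$ and $\mathbf Eg_s(\vartheta^+)\ge1-\alpha-\kappa/4$. This contradicts (9). Therefore

$$\psi(A)\le Ch^{-1}\big(\lambda^{-2}m\delta+L^2\sqrt n\big).$$

It remains to note that $h^{-1}\le C\log^8n$ and $L^2\le\lambda^{-2}\le C\log^7n$. ∎

### 4.4. Proof of Theorem 3.3

(i) The upper bound is Theorem 3.1. For the lower bound, apply Theorem 3.2 to $3n$ points at the level $\alpha'=(\alpha+1/2)/2$. Except with probability $e^{-cn}$ we have $|T|\ge n$. In that case choose a uniform $n$-subset $T'\subset T$, compute a nearly optimal level-$\alpha$ bound on $T'$, and add $Cn^{-1/2}$.

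Apply Chebyshev's inequality to the average variance over $T'$, and Markov's inequality to $\delta(K_{T'})$. They show that this statistic is honest for $T$ at level $\alpha'$, with excess at most $C(\mathbf E_{T'}\delta(K_{T'})+n^{-1/2})$. Averaging over the design and using (5) gives $\rho_{3n}\le C(\log n)^{15}\delta_n$.

(ii) Let $f$ be uniform on an $\epsilon$-separated set $\mathcal F_0$, and let the responses be signs. We show that

$$\log|\mathcal F_0|\ge2n\log(1+n)+2\log2\quad\Longrightarrow\quad\rho_n\ge c\epsilon^2/\log n. \tag{10}$$

Applying (10) with $3n$ in place of $n$, and then part (i), proves the claim.

Give each $i\in T$ a partner $i'$ with a new independent design point, and let $T'$ be the set of partners. For $j\in T\cup T'$ put $\eta_j=f(X_j)+n^{-1/2}G_j$. Let $\mathcal C$ be the covariance of $\eta$ given $S$, $Y_S$ and all design points. The conditional covariance of $\theta_T$ is then $\mathcal C_{TT}-I/n$.

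The number $v_j=1/(\mathcal C^{-1})_{jj}$ is the conditional error of the best affine prediction of $\eta_j$ from the other $\eta$'s. As a function of $X_j$, this predictor is an estimate of $f$. It is built from data whose mutual information with $f$ is at most

$$|S|\log2+|T|\log(1+n)\le n\log(1+n).$$

Fano's inequality gives $\mathbf E(v_j\mid S)\ge\epsilon^2/8$. Also $v_j\le2$.

Put $V=\operatorname{diag}(v_j)$. Then $V^{1/2}\mathcal C^{-1}V^{1/2}$ is the Gram matrix of unit vectors $b_j\in\mathbb R^{2|T|}$. By the Schur complement formula, $V_{TT}^{1/2}(\mathcal C_{TT})^{-1}V_{TT}^{1/2}$ is the Gram matrix of the vectors $\Pi b_i$, $i\in T$, where $\Pi$ projects onto the orthogonal complement of $\{b_j:j\in T'\}$.

Let $B_T=\sum_Tb_jb_j^\top$, and define $B_{T'}$ likewise. Put

$$\beta=48\log n,\qquad P=(B_T+B_{T'}+\beta I)^{-1/2},\qquad M_i=P(b_ib_i^\top-b_{i'}b_{i'}^\top)P.$$

Since $|Pb_j|^2\le1/\beta$, we have $\sum_iM_i^2\preceq(2/\beta)I$. Swapping partners independently preserves the joint law and gives the $M_i$ independent random signs. For symmetric $r\times r$ matrices with $\sum M_i^2\preceq wI$, Tropp (2012) shows that

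$$\mathbf P\Big(\lambda_{\max}\Big(\sum_i\pm M_i\Big)\ge t\Big)\le re^{-t^2/(2w)}.$$

Taking $t=1/2$, we get $B_T\preceq3B_{T'}+\beta I$ with probability at least $1-1/n$.

On this event $\Pi B_T\Pi\preceq\beta I$, and hence $\mathcal C_{TT}\succeq V_{TT}/\beta$. Because $R$ is a correlation matrix, the conditional mean of $u^\top Ru$ is then at least $\sum_Tv_i/\beta-1$ for every rule. Consequently $\rho_n\ge\epsilon^2/(16\beta)-3/n$. Together with $\rho_n\ge1/(2\sqrt n)$, this proves (10). ∎

### 4.5. Proof of Theorem 3.4

Put $\epsilon=n^{-1/6}$. Under the prior $\pi$, let the pairs $(\theta_{2j-1},\theta_{2j})\in\{\pm\epsilon\}^2$ be independent and centered, with correlation $1/2$. Let $K$ be the absolute convex hull of $J=\lceil e^{2n\epsilon^2}\rceil$ independent draws from $\pi$.

The density of $\mathcal B(\theta)$ with respect to the uniform law has second moment $(1+\epsilon^2)^n$. So the expected total variation distance between the average of the $J$ laws $\mathcal B(\theta)$ and $\mathbf E_\pi\mathcal B(\theta)$ is at most $((1+\epsilon^2)^n/J)^{1/2}$, which tends to $0$. The second mixture also arises from independent pairs $\theta_{2j-1}=\theta_{2j}=\pm\epsilon/\sqrt2$, for which $\sigma^2$ is larger by $\epsilon^2/2$. Thus $\delta(K)\ge\epsilon^2/2$ with probability tending to one.

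Now let $q(\theta)=|\theta|^2-4\sum_j\theta_{2j-1}\theta_{2j}$. Its symmetric bilinear form has mean zero on any two of the draws, equal or distinct. By Hoeffding's inequality and a union bound, with probability tending to one all these values are at most $C\epsilon^2\sqrt{n\log J}\le C'\sqrt n$ in modulus. Then $|q|\le C'\sqrt n$ on $K$. The estimate $q(Y)/n$ has mean $\sigma^2+q(\theta)/n$ and variance $O(1/n)$. ∎

### 4.6. Proof of Lemma 4.1

In this section $\mathsf I$ denotes mutual information. For a finite-valued $U$ put

$$\mathsf J(U;\xi)=\int_0^1\mathsf I(U;\xi+\sqrt vG)\,dv .$$

Then $\mathsf I(U;\xi+G)\le\mathsf J(U;\xi)\le\mathsf I(U;\xi)$, and $\mathsf J$ obeys the chain rule in $U$. We first show that any $U$ can be imitated from a noisy observation of $\xi$.

**LEMMA 4.4.** *Let $(U,\xi)$ be finite-valued and let $V=\xi+\zeta$, where $\zeta\sim\mathcal N(0,\tau^2I)$ is independent of $(U,\xi)$ and $0<\tau\le1$. Using fresh randomness, draw $U'$ from the law of $U$ given $V$. Then*

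$$\mathsf I(U';V)\le\mathsf I(U;\xi),\qquad\mathsf J(U';\xi)\ge\mathsf J(U;\xi)-3\tau\,\mathsf I(U;\xi).$$

*Proof.* Write $\iota=\mathsf I(U;\xi)$. The pair $(U',V)$ has the law of $(U,V)$. This gives the first claim, and also

$$\mathsf J(U';V)=\int_{\tau^2}^{1+\tau^2}\mathsf I(U;\xi+\sqrt vG)\,dv\ge\mathsf J(U;\xi)-\tau^2\iota. \tag{11}$$

Given $(U',\xi)$, couple $\zeta$ with $\zeta'\sim\nu:=\mathcal N(0,\tau^2I)$ optimally for the quadratic cost. Then $\zeta'$ is independent of $(U',\xi)$. Put $\zeta_s=(1-s)\zeta+s\zeta'$. Let $d_s$ be the expected relative entropy, with respect to $\nu$, of the law of $\zeta_s$ given $(U',\xi)$. Then

$$\mathsf I(U';\xi)+d_0=\mathsf I(U';\xi,\zeta)=\mathsf I(U';V)\le\iota.$$

Talagrand's (1996) inequality $W_2^2(\cdot,\nu)\le2\tau^2\,\mathrm{KL}(\cdot\|\nu)$ gives $\mathbf E|\zeta'-\zeta|^2\le2\tau^2\iota$. Relative entropy with respect to $\nu$ is convex along optimal interpolations (McCann, 1997), and $d_1=0$. So $d_s\le d_0$, and

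$$\mathsf I(U';\xi+\zeta_s)\le\mathsf I(U';\xi)+d_s\le\iota. \tag{12}$$

For $v>0$ let $W=\xi+\zeta_s+\sqrt vG$ and $F(s,v)=\mathsf I(U';W)$. Let $\phi=\nabla\log p(W\mid U')-\nabla\log p(W)$ be the difference of the conditional and unconditional scores. All densities here are Gaussian convolutions of sub-Gaussian laws, so their entropies may be differentiated under the integral. The heat equation and the continuity equation give

$$\partial_vF=-\tfrac12\mathbf E|\phi|^2,\qquad\partial_sF=\mathbf E\langle\phi,\zeta'-\zeta\rangle.$$

By (12), $\int_0^1\mathbf E|\phi|^2dv\le2\iota$. The Cauchy–Schwarz inequality then gives $\int_0^1|\partial_sF|\,dv\le2\tau\iota$. Integrating over $s$ and using the independence of $\zeta'$,

$$\mathsf J(U';\xi)\ge\mathsf J(U';\xi+\zeta')\ge\mathsf J(U';V)-2\tau\iota.$$

Combine this with (11). ∎

Now let $\xi=Y/L$. For a law $\mu$ on $\{\pm1/L\}^n$ and $\eta\ge0$ define

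$$\Phi_\eta(\mu)=\sup_U\{\mathsf J(U;\xi)-\eta\,\mathsf I(U;\xi)\},\qquad\xi\sim\mu,$$

where the supremum is over finite-valued $U$. It lies in $[0,n]$ and decreases in $\eta$. Let $\Phi_\eta[Z]$ be its average over the conditional laws of $\xi$ given $Z$. The chain rule gives

$$\Phi_\eta[Z]\ge\mathsf J(U;\xi\mid Z)-\eta\,\mathsf I(U;\xi\mid Z)+\Phi_\eta[Z,U]. \tag{13}$$

*Step 1: halving $\Phi$.* Put $\tau=1/(12k)$. Start with a constant $Z$ and $\eta=0$, and repeat the following $k$ times. Let $\Phi=\Phi_\eta[Z]$. If $\Phi_{\eta+3\tau}[Z]\le\Phi/2$, increase $\eta$ by $3\tau$. Otherwise choose $U$ with

$$\mathsf J(U;\xi\mid Z)-(\eta+3\tau)\,\mathsf I(U;\xi\mid Z)>\Phi/2,$$

and construct $V$ and $U'$ by Lemma 4.4, conditionally on $Z$.

The vector $V$ can be produced from few coordinates of $Y$. Given $Y_i=\pm1$, the law of $V_i/\tau$ is $\mathcal N(\pm1/(2k),1)$. These two laws are at total variation distance $p\le1/(2k)$, so they can be written as $(1-p)\nu_0+p\nu_\pm$. Draw a fresh set $S'$ containing each index independently with probability $p$. Sample from $\nu_0$ outside $S'$, and from $\nu_\pm$ according to $Y_i$ inside it.

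Append $(S',U')$ to $Z$. Since $S'$ is independent of $(\xi,Z)$, and $U'$ is generated from $(V,Z)$,

$$\mathsf I(S',U';\xi\mid Z)=\mathsf I(U';\xi\mid S',Z)\le\mathsf I(U';\xi,S'\mid Z)\le\mathsf I(U';V\mid Z)\le\mathsf I(U;\xi\mid Z).$$

Also $\mathsf J(S',U';\xi\mid Z)\ge\mathsf J(U';\xi\mid Z)$. By Lemma 4.4 and (13), $\Phi_\eta[Z,S',U']\le\Phi/2$.

In both cases $\Phi$ is halved. At the end $\eta\le3\tau k=1/4$, so

$$\Phi_{1/4}[Z]\le n2^{-k}\le n^{-7}.$$

Which case occurs at each step depends only on the law of $Y$. The union of the sets $S'$ is therefore independent of $Y$, and it contains the indices independently with a common probability at most $kp\le1/2$. Add one more independent set to raise this probability to $1/2$, and record it in $Z$. This does not change $\Phi_{1/4}[Z]$.

The union now has the law of $S$. Given $S$, its constituent sets can be drawn without looking at $Y$. So $Z$ can be generated from $(S,Y_S)$.

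*Step 2: a nearby law with $\Phi=0$.* With probability at least $1-1/n$, the law $\mu$ of $\xi$ given $Z$ has $\Phi_{1/4}(\mu)\le n^{-6}$. Fix such a $\mu$, and let $\mu_U$ be the law of $\xi$ given $U$.

The quantity $\mathsf J(U;\xi)-\frac12\mathsf I(U;\xi)$ equals $\Psi(\mu)-\mathbf E\Psi(\mu_U)$, where $\Psi(\mu)=\mathsf J(\xi;\xi)-\frac12\mathsf I(\xi;\xi)$ is continuous on a finite-dimensional simplex. By Carathéodory's theorem and compactness, some finite-valued $U$ attains $\Phi_{1/2}(\mu)$. By (13), all its conditional laws have $\Phi_{1/2}=0$. Moreover

$$\tfrac12\mathsf I(U;\xi)\le\mathsf J(U;\xi)\le\tfrac14\mathsf I(U;\xi)+n^{-6}.$$

Thus $\mathsf I(U;\xi)\le4n^{-6}$. By Pinsker's inequality, one conditional law $\widetilde\mu$ is within total variation $2n^{-3}$ of $\mu$.

*Step 3: $\widetilde\mu$ is regular.* Let $\xi\sim\widetilde\mu$ and $W=\xi+G$. Then $\mathsf I(U;W)\le\frac12\mathsf I(U;\xi)$ for every $U$. For a centered function $a(\xi)$, take $\mathbf P(U=\pm1\mid\xi)=(1\pm ta(\xi))/2$. The terms of order $t^2$ as $t\to0$ give

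$$\operatorname{Var}\mathbf E[a(\xi)\mid W]\le\tfrac12\operatorname{Var}a(\xi).$$

The adjoint conditional expectation has the same norm on centered functions, so $\operatorname{Var}\mathbf E[g(W)\mid\xi]\le\frac12\operatorname{Var}g(W)$. With the Gaussian Poincaré inequality,

$$\operatorname{Var}g(W)\le2\,\mathbf E\operatorname{Var}(g(W)\mid\xi)\le2\,\mathbf E|\nabla g(W)|^2.\qquad∎$$

### 4.7. Proof of Lemma 4.2

*Step 1: the weights.* Consider the differential equation

$$\dot t_j=w_j:=\frac1{t_j}\prod_{i\ne j}\Big(1-\frac{t_j}{t_i}\Big)^{-1},\qquad t_j(0)=\frac{j^2}{2N^3}.$$

Lagrange extrapolation to zero shows that

$$\sum_jw_jt_j=1,\qquad\sum_jw_jt_j^r=0\quad(2\le r\le N). \tag{14}$$

At time zero, $|w_jt_j|=2N!^2/((N-j)!(N+j)!)\le2$.

Consider the box in which every $t_j$ is within relative distance $1/(6N^2)$ of $t_j(0)$. There the ratios $t_j/t_i$ change by a relative amount at most $1/(2N^2)$. Since $j^2/|i^2-j^2|\le N$, each factor $|1-t_j/t_i|$ keeps at least the fraction $1-1/(2N)$ of its initial value. Hence $|w_jt_j|\le4$ in the box, and $t_j^2$ moves with speed at most $8$.

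Leaving the box requires some $t_j^2$ to move by at least $1/(24N^8)$. The solution therefore stays in the box on $[0,h/2]$, and $t_j\le1/N$ there. Put $t^-=t(0)$ and $t^+=t(h/2)$. By (14), $\sum_jt_j^2$ has derivative $2$, so it increases by $h$.

*Step 2: an expansion.* Let $\eta$ have the law of $\xi_1+G$. It is centered, with covariance $I+B\preceq2I$ and Poincaré constant at most $2$. In particular, all its moments are finite.

Let $F:\mathbb R^m\to\mathbb R^m$ be smooth with bounded derivatives. There is a unique polynomial map $P$ of degree at most $N$ with $\mathbf E\nabla^rP(\eta)=\mathbf E\nabla^rF(\eta)$ for $0\le r\le N$, since these equations are triangular. Applying the Poincaré inequality $N+1$ times gives

$$\mathbf E|F(\eta)-P(\eta)|^2\le2^{N+1}\sup\|\nabla^{N+1}F\|_F^2.$$

The quantity $\mathbf E\langle\eta,P(\eta)\rangle$ is linear in the tensors $\mathbf E\nabla^rF(\eta)$. So there are linear functionals $\Lambda_r$, depending only on the law of $\eta$, such that

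$$\Big|\mathbf E\langle\eta,F(\eta)\rangle-\sum_{r=0}^N\Lambda_r\big(\mathbf E\nabla^rF(\eta)\big)\Big|\le\sqrt{2n}\;2^{(N+1)/2}\sup\|\nabla^{N+1}F\|_F. \tag{15}$$

Affine maps $F$ show that $\Lambda_0=0$ and $\Lambda_1=\langle I+B,\cdot\rangle$.

*Step 3: interpolation.* Let $\eta_j$ be independent copies of $\eta$. For $0\le s\le h/2$ put

$$x_s=\sum_jt_j(s)\eta_j,\qquad\Sigma_s=\Big(1-\sum_jt_j(s)^2\Big)I+(h-2s)B\succeq I/2.$$

At $s=h/2$ and $s=0$, the vector $x_s+\Sigma_s^{1/2}G$ has the two laws in the lemma.

For a measurable $\varphi$ with values in $[0,1]$, let $g(x)=\mathbf E\varphi(x+\Sigma_s^{1/2}G)$. Bessel's inequality for Hermite polynomials gives $\|\nabla^rg\|_F^2\le2^rr!$ everywhere. Since $\dot\Sigma_s=-2(I+B)$,

$$\frac d{ds}\,\mathbf E\varphi(x_s+\Sigma_s^{1/2}G)=\sum_jw_j\mathbf E\langle\eta_j,\nabla g(x_s)\rangle-\langle I+B,\mathbf E\nabla^2g(x_s)\rangle.$$

Apply (15) to $F(y)=\mathbf E\nabla g(t_jy+\sum_{i\ne j}t_i\eta_i)$. For this map,

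$$\mathbf E\nabla^rF(\eta)=t_j^r\,\mathbf E\nabla^{r+1}g(x_s).$$

By (14), the terms with $2\le r\le N$ sum to zero over $j$, and the term with $r=1$ cancels the second part of the derivative. What remains is at most

$$4N\cdot N^{-N}\sqrt{2n}\;2^{(N+1)/2}\sqrt{2^{N+2}(N+2)!}=\sqrt n\,\exp\{-(\tfrac12+o(1))N\log N\}.$$

This is below $1/n$ for large $n$. Integrate over $s$ and take the supremum over $\varphi$. ∎
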